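# Series likelihood ratio tests of fit with polynomials of high degree

Claude

*Autonomous unpublished manuscript*

**Abstract** The exponential series test of fit maximizes a likelihood over log-polynomial densities of degree $m$, after a parametric model has been fitted to $n$ observations. Its null limit has previously been given for $m^3/n\to0$. This paper finds the null limit for every $m\to\infty$ with $m=o(n)$. The data are independent, the preliminary estimator is $\sqrt n$ consistent, and the score of the model is continuous and bounded by a power of the logarithm of the tail probability. The extreme observations add a term asymptotic to $m^4/(96n^2)$ to the centring and a term of order $m^6/n^3$ to the variance. Consequently the usual standardization is valid if and only if $m=o(n^{4/7})$. An explicitly corrected statistic is asymptotically standard normal whenever $m\to\infty$ and $m=o(n)$, and gives a consistent test when $m=o(n^{3/4})$. When $m/n$ has a limit in $(0,2)$, the limit law can depend on the model.

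**Keywords** Goodness-of-fit · Series density estimator · Nuisance parameters · Wilks phenomenon · Logarithmic potential

**Mathematics Subject Classification** 62G10 · 62G07 · 62E20

## 1 Introduction

One way to check a fitted distribution is to transform the data by its distribution function, estimate the density of the transformed sample, and compare that estimate with the uniform density. With the exponential series estimator of Crain (1974) and Barron and Sheu (1991), the comparison is a likelihood ratio whose dimension $m$ grows with $n$. Such tests were studied by Claeskens and Hjort (2004) and Marsh (2007). The closest result to ours is Theorem 2 of Marsh (2019), which uses polynomials, allows estimated parameters, and gives $(\hat\lambda_m-m)/\sqrt{2m}\to_d N(0,1)$ when $m^3/n\to0$. We know of no result giving the exact range of this limit.

Work on other models suggests the boundary $n^{2/3}$. Portnoy (1988) reaches that order for exponential families under moment conditions. Chardon et al. (2026) and Naumov et al. (2026) find the same boundary in logistic regression. Shen and Xu (2026) come within a logarithmic factor of it for empirical likelihood, under a uniform sub-Gaussian condition that orthonormal polynomials do not satisfy.

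This paper makes three contributions, all under Assumption 1 below. First, the boundary for the polynomial test is shown to be exactly $n^{4/7}$. Second, an explicit change of centring and scale gives a standard normal limit for all diverging $m=o(n)$. Third, pivotality can fail when $m$ is proportional to $n$. These results rest on an effect that a Taylor expansion of the likelihood does not detect. Once $m$ is well above $\sqrt n$, the fitted density forms exponentially narrow spikes at the extreme observations. The number of spikes and their typical log-height are both of order $m^2/n$.

The corresponding effect in approximation theory is well known: a polynomial bounded on a grid can be exponentially large near its ends. See Coppersmith and Rivlin (1992), Rakhmanov (2007) and Kuijlaars (2023), and Xu and Zhang (2024) for random points. We borrow the constrained equilibrium measure, and its representation as a mixture of arcsine laws, from Rakhmanov (1996) and Kuijlaars and Rakhmanov (1998). Comparing a polynomial with a potential through the discrepancy of its zeros is also a standard device. The work here is to connect these tools to the likelihood, and to control the random perturbation accurately enough for a central limit theorem.

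Section 2 describes the estimator and its behaviour at high degree. Section 3 gives the main theorem and its consequences for normal and bootstrap critical values. Section 4 concludes, and the Appendix proves both theorems.

## 2 Series density estimation at high degree

### 2.1 Model and assumptions

Let $Y_1,\dots,Y_n$ be independent with distribution function $G$. A model with density $f(y;\beta)$ and distribution function $F(y;\beta)$ is fitted, where $\beta$ has fixed dimension. The hypothesis is
$$H_0:\ G=F(\cdot\,;\beta_0)\quad\text{for some }\beta_0 .$$

**Assumption 1**

(i) For $\beta$ in a ball around $\beta_0$, the densities are positive on a common open interval and zero outside it. On that interval the score $v(y;\beta)=\partial\log f(y;\beta)/\partial\beta$ exists and is jointly continuous.

(ii) There are constants $C,a\ge 0$ such that, for all these $y$ and $\beta$,
$$|v(y;\beta)|\le C\big(1-\log[F(y;\beta)\{1-F(y;\beta)\}]\big)^a .$$

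(iii) Under $H_0$ the estimator satisfies $\hat\beta_n=\beta_0+O_p(n^{-1/2})$.

A fully specified null is included, by taking $f$ free of $\beta$. Unlike the assumptions of Marsh (2019), these require neither derivatives in $y$ nor maximum likelihood estimation. On the other hand, he does not impose the tail bound (ii). Section 3.2 checks it for all the null families in his experiments.

Put $\hat X_i=F(Y_i;\hat\beta_n)$, and let $p_\theta(x)\propto\exp(\sum_{k=1}^m\theta_kx^k)$ be a density on $[0,1]$. The series estimator $\hat p_m$ maximizes $\sum_i\log p_\theta(\hat X_i)$. It exists when $m<2n$ and the $\hat X_i$ are distinct interior points. Indeed, no nonzero nonnegative polynomial of degree at most $m$ then vanishes on the sample, so the sample moments are interior to the moment space.

### 2.2 Divergence in relative entropy

Under $H_0$ the target density is uniform, and the relative entropy loss is $-\int_0^1\log\hat p_m$. Barron and Sheu (1991) and Marsh (2019) give the rate $O_p(m/n)$ when $m^3/n\to0$. Above $\sqrt n$ the behaviour is entirely different.

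**Theorem 1** *Suppose that $H_0$ and Assumption 1 hold, that $m/n\to0$, and that $m\ge n^{1/2+\epsilon}$ for some fixed $\epsilon>0$. Then*
$$\log\Big(-\int_0^1\log\hat p_m(x)\,dx\Big)=\frac{m^2}{4n}\{1+o_p(1)\}.$$

A theory of the test in this range therefore cannot rely on $\log\hat p_m$ being small.

## 3 Asymptotically pivotal tests of fit

### 3.1 Main results

The likelihood ratio and its usual standardization are
$$\hat\lambda_m=2\sup_\theta\sum_{i=1}^n\log p_\theta(\hat X_i),\qquad \hat\Lambda_m=\frac{\hat\lambda_m-m}{\sqrt{2m}} .$$
With $c=m/(2n)<1$, define
$$M=n^2\{(1+c)\log(1+c)+(1-c)\log(1-c)-c^2\}=\frac{m^4}{96n^2}+O\Big(\frac{m^6}{n^4}\Big),$$
and
$$\tilde\Lambda_m=\frac{\hat\lambda_m-m-M}{\sqrt{2m+\tau m^6/n^3}},\qquad \tau=\frac{32\log2-11}{2880}.$$
For $x\in[-1,1]$ put
$$g_s(x)=\operatorname{arccosh}\max\Big\{1,\frac{|x|}{\sqrt{1-s^2}}\Big\},\qquad \varphi_c(x)=4\int_0^cg_s(x)\,ds-2c\,g_c(x).$$
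Finally, let $\bar Z_i=2F(Y_i;\beta_0)-1$.

**Theorem 2** *Let $m,n\to\infty$.*

*(i) Under $H_0$ and Assumption 1, if $m/n\to0$ then*
$$\tilde\Lambda_m\to_dN(0,1).$$

*(ii) Suppose instead that $\hat\beta_n\to_p\beta_*$, that $F(y;\beta)$ is continuous in $\beta$ at $\beta_*$ for each $y$, and that $G\ne F(\cdot\,;\beta_*)$. If $m=o(n^{3/4})$ then $\tilde\Lambda_m\to_p\infty$.*

*(iii) Under $H_0$ and Assumption 1, if $m/(2n)\to\gamma\in(0,1)$ then*
$$\frac{\hat\lambda_m-M}{n^{3/2}}=\frac1{\sqrt n}\sum_{i=1}^n\{\varphi_\gamma(\bar Z_i)-\mathbb E\varphi_\gamma(\bar Z_1)\}-\sqrt n(\hat\beta_n-\beta_0)'b_\gamma+o_p(1),$$
*where $b_\gamma=\mathbb E[\varphi_\gamma(\bar Z_1)v(Y_1;\beta_0)]$.*

For an efficient estimator with nonsingular information $\mathcal I$, the limit in (iii) is centred normal with variance $\operatorname{Var}\varphi_\gamma(\bar Z_1)-b_\gamma'\mathcal I^{-1}b_\gamma$. For the normal location model $b_\gamma=0$ by symmetry, and this variance is positive. For $f(y;\beta)\propto e^{\beta\varphi_\gamma(y)}$ on $(-1,1)$, with $\beta_0=0$, it is zero. Thus, over the models of Assumption 1, pivotality fails at every such $\gamma$.

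**Corollary 1** *Suppose that $H_0$ and Assumption 1 hold and $m,n\to\infty$.*

*(i) If $m^7/n^4\to\kappa<\infty$ then $\hat\Lambda_m\to_dN(\sqrt\kappa/(96\sqrt2),1)$. If $m^7/n^4\to\infty$ then $\hat\Lambda_m\to_p\infty$. Hence $\hat\Lambda_m\to_dN(0,1)$ if and only if $m=o(n^{4/7})$.*

*(ii) If $m^5/n^3\to\kappa<\infty$ then*
$$\frac{\hat\lambda_m-m-m^4/(96n^2)}{\sqrt{2m}}\to_dN(0,1+\tau\kappa/2).$$

For $m\le n^{0.9}$ these statements follow directly from Theorem 2(i). For $n^{0.9}<m<2n$, nesting gives $\hat\lambda_m\ge\hat\lambda_{\lfloor n^{0.9}\rfloor}$, which is of order $n^{1.6}$. For $m\ge2n$ the statistic is infinite, as the densities proportional to $\exp\{-t\prod_i(x-\hat X_i)^2\}$ show when $t\to\infty$. Passing to subsequences completes the proof.

### 3.2 Normal, exponential and related models

For the normal, exponential, logistic and gamma families, the scores are bounded, locally uniformly in $\beta$, by multiples of $1+y^2$, $1+y$, $1+|y|$ and $1+y+|\log y|$ respectively. Each is $O(1-\log\{F(1-F)\})$, so Assumption 1(ii) holds with $a=1$. For the Weibull family, put $s=-\log(1-F)$. The scores are linear combinations of $1$, $s$, $\log s$ and $s\log s$, so $a=2$ suffices.

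The corrections are negligible at the dimensions simulated by Marsh (2019). For example, $M\approx0.02$ when $n=200$ and $m=17$. Our results concern high degrees and are asymptotic; we make no claim about finite sample accuracy.

### 3.3 Bootstrap critical values

The parametric bootstrap draws a sample from $F(\cdot\,;\hat\beta_n)$, re-estimates $\beta$, and recomputes $\hat\lambda_m$. Let $k_\alpha$ be the conditional $1-\alpha$ quantile of the result, where $0<\alpha<1$.

**Corollary 2** *Suppose that $H_0$ and Assumption 1 hold, and that the estimator is $\sqrt n$ consistent under every sequence of true values $\beta_n\to\beta_0$. If $m\to\infty$ and $m/n\to0$, then $\Pr[\hat\lambda_m>k_\alpha]\to\alpha$.*

The constants in the proof of Theorem 2(i) are uniform near $\beta_0$, so that proof applies along any such sequence. By a subsequence argument, the bootstrap law of $\tilde\Lambda_m$ converges in probability to $N(0,1)$. The corollary follows because deterministic centring and scaling do not change a bootstrap test.

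## 4 Conclusions

Under Assumption 1, the usual normal approximation to the polynomial series test holds exactly when $m=o(n^{4/7})$. At that order the extreme observations begin to affect the centring, and at $n^{3/5}$ they begin to affect the variance. Both effects are explicit and free of the fitted model as long as $m=o(n)$. Consistency has been proved for $m=o(n^{3/4})$. Power at higher degrees, and against local alternatives, is not treated here.

## Appendix A: Proofs

### A.1 Conventions

Write $\ell=\log n$. The symbol $O^*(x)$ denotes a quantity bounded in absolute value by $\ell^Cx$ for some constant $C$ and all large $n$, uniformly over the points and intervals involved. Throughout, $c\le c_0<1$, and constants may depend on $c_0$.

We work on $[-1,1]$ with the uniform probability $P$. The norm $\|\cdot\|$ is that of $L^2(P)$ or $L^2(P\times P)$, and $\Pi_m$ is the space of polynomials of degree at most $m$. For points $Z_1,\dots,Z_n$ with empirical measure $P_n$, put $\Delta=n(P_n-P)$ and
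$$W(q)=\sum_iq(Z_i)-n\int(e^q-1)\,dP,\qquad\lambda=2\sup_{q\in\Pi_m}W(q).$$
Call $q\in\Pi_m$ *admissible* if $\int e^qdP=1$ and $\sum_i q(Z_i)\ge0$. Optimizing the constant term shows that the supremum can be restricted to admissible $q$, and that $\lambda=\hat\lambda_m$ when $Z_i=2\hat X_i-1$.

Set
$$J=m^2/n,\quad \bar J=1+J,\quad D=\bar J^{1/4},\quad r=\sqrt{1-c^2},\quad\delta=1-r,\quad E=\{r<|x|\le1\}.$$
Then $J/8\le n\delta\le J/4$. Put $U=n\int_0^cg_s\,ds$. Both $U$ and $ncg_c$ vanish off $E$, increase with $|x|$, and are $O(J)$.

Let $e_k$ be the Legendre polynomials, orthonormal under $P$. Put $K(x,y)=\sum_{k=0}^me_k(x)e_k(y)$ and $\vartheta(x)=\arccos|x|$. We use three facts from Szegő (1975, Theorems 7.3.3, 8.21.13 and 1.21.1). The first two are
$$e_k(x)^2\le\min\{2k+1,\,C/\vartheta(x)\},\tag{1}$$
$$\sqrt{\sin\alpha}\;e_k(\cos\alpha)=\tfrac2{\sqrt\pi}\cos\{(k+\tfrac12)\alpha-\tfrac\pi4\}+O\big(\min\{1,(k\sin\alpha)^{-1}\}\big).\tag{2}$$
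The third is Lukács' theorem: an element of $\Pi_m$ that is nonnegative on $[-1,1]$ equals $w_1R_1^2+w_2R_2^2$, with $w_j\in\{1,1-x^2,1\pm x\}$ and $\deg R_j\le d:=\lfloor m/2\rfloor$. We also use Markov's inequality $\|q'\|_\infty\le m^2\|q\|_\infty$ for $q\in\Pi_m$.

For $0<\rho\le1$ and an integer $N\ge1$, the *$(\rho,N)$-smoothing* of a function $f$ on $[-1,1]$ is obtained by convolving $f(\cos\alpha)$ with the probability kernel proportional to $\{\sin(ku/2)/\sin(u/2)\}^{2N}$, where $k=\lceil C/\rho\rceil$. It is a polynomial in $\cos\alpha$ of degree $O(N/\rho)$. The mass of the kernel outside $[-\rho,\rho]$ is $O(k\rho\{\pi^2/(2k\rho)\})^{\phantom{1}}\!\!\cdot\{\pi^2/(2k\rho)\}^{2N-1}$, which is at most $e^{-N}$ for a large absolute $C$.

Sections A.2 and A.3 are deterministic. They assume:

**(R1)** $\Delta(A)=O^*(1+\sqrt{n|A|})$ for every interval $A$.

**(R2)** The points $Z_1,\dots,Z_n,-1,1$ are at least $n^{-3}$ apart.

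### A.2 The ends of the interval

**Lemma 1** *If $J\ge16$, there is a continuous function $V$, vanishing off $E$, with the following properties.*

*(a) $V=U+O^*(\sqrt J)$, $\ V\ge-O^*(D)$, and $V(x)-V(x')=O^*(1+n|x-x'|)$.*

*(b) $2\sum_iV(Z_i)=M+n\int\varphi_c\,d\Delta+O^*(\bar J^{5/4})$.*

*(c) For $k=d$ and for $k=d+1$ there is a set $\mathcal Z$ of $k$ sample points, containing all those in $E$, such that a constant multiple $\omega$ of $\prod_{z\in\mathcal Z}(x-z)$ satisfies*
$$\log|\omega(x)|=V(x)+\log\min\{1,n^3\operatorname{dist}(x,\mathcal Z)\}+O^*(D),\qquad |x|\le1.$$

**Proof** We repeatedly use the identity
$$\int\log|x-t|\,d\zeta(t)=\zeta([-1,1])\log2-\int_0^2\zeta([x-s,x+s])\frac{ds}s\tag{3}$$
for signed measures $\zeta$ on $[-1,1]$.

*Step 1: the deterministic measure.* Let $\mu$ be $n$ times the integral, over $0<s<c$, of the arcsine law on $[-\sqrt{1-s^2},\sqrt{1-s^2}]$. Its mass is $m/2$, and $\int\log|x-t|\,d\mu(t)=U(x)+\text{const}$. Its density is $n/2$ on $E$ and $(n/\pi)\arctan(c/\sqrt{r^2-t^2})$ on $(-r,r)$. On the latter interval, with $y=r-|t|$,
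$$\mu'(t)\asymp n\min\{1,\sqrt{\delta/y}\},\qquad n/2-\mu'(t)\asymp n\min\{1,\sqrt{y/\delta}\}.\tag{4}$$
For $x\in E$ and $0\le c-s\le r(|x|-r)/(2c)$ we have $g_s(x)\gtrsim\sqrt{|x|-r}$. Hence
$$U(x)\gtrsim J^{-1/2}\{n(|x|-r)\}^{3/2}.\tag{5}$$

*Step 2: the perturbation.* Divide $E$ into cells with lengths in $[1/n,2/n]$. Let $\xi$ have constant density on each cell and give it the same mass as $\Delta$. For intervals $A\subset E$, (R1) gives $\xi(A)=O^*(\sqrt{n|A|})$ and $(\xi-\Delta)(A)=O^*(1)$.

The balayage $\xi^b$ of $\xi$ onto $[-r,r]$ has the same total mass as $\xi$, and has density
$$b(t)=\frac1{\pi\sqrt{r^2-t^2}}\int_E\frac{\sqrt{x^2-r^2}}{|x-t|}\,d\xi(x).$$
If $\Gamma\xi$ is the Green potential of $\xi$ in the complement of $[-r,r]$, then $\int\log|x-t|\,d(\xi-\xi^b)(t)=\text{const}-\Gamma\xi(x)$; see Saff and Totik (1997, Sects. II.4 and II.5).

As a function of $s=|x|-r$, the integrand in $b$ is $O(\sqrt s/(s+y))$ and has derivative $O(1/\{\sqrt s(s+y)\})$. Integration by parts gives
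$$b(t)=O^*\big(\sqrt{n/y}\,\log(1+\delta/y)\big).\tag{6}$$
Thus $(\xi-\xi^b)(A)=O^*(\sqrt{n|A|}\log(4/|A|))$ for all intervals $A\subset[-1,1]$. The intervals $[x-s,x+s]$ and $[x'-s,x'+s]$ differ by two intervals of length at most $\min\{2s,|x-x'|\}$. So (3) yields
$$\Gamma\xi(x)-\Gamma\xi(x')=O^*(1+\sqrt{n|x-x'|}).\tag{7}$$

Define $V=U-\Gamma\xi$. Up to a constant, it is the logarithmic integral in (3) of $\mu^*=\mu+\xi-\xi^b$. The first two claims in (a) follow from (5) and from (7) with $x'=\pm r$. The third follows from (7) and from (3) applied to $\mu$, whose density is at most $n/2$.

*Step 3: proof of (b).* Extend $U$ and $g_c$ to the complex plane as potentials. The function $U+\Gamma(\mu|_E)-ncg_c$ is bounded, is harmonic off $[-r,r]$, and vanishes on $[-r,r]$. It is therefore zero. Since $\mu=nP$ on $E$, symmetry of the Green function gives
$$\sum_iV(Z_i)=n\int U\,dP+\int U\,d\Delta-\int(ncg_c-U)\,d\xi-\int\Gamma\xi\,d\Delta .$$
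Replacing $\xi$ by $\Delta$ in the third term costs $O^*(J)$, by integration by parts.

For the last term, cut $E$ into $O(\sqrt J)$ intervals with lengths of order $\sqrt J/n$. By (7), replacing $\Gamma\xi$ by one of its values on each interval costs $O^*(J^{1/4})|\Delta|(E)=O^*(J^{5/4})$. Each interval then contributes $O^*(J^{1/2}J^{1/4})$. So the last term is $O^*(J^{5/4})$.

Finally, $\int g_s\,dP=\operatorname{artanh}s-s$, whence $2n\int U\,dP=M$. This proves (b).

*Step 4: proof of (c).* Put $y_0=\ell^C\delta J^{-1/2}$ with $C$ large. By (4) and (6), $|b|\le\frac12\min\{\mu',n/2-\mu'\}$ where $y\ge y_0$. The integral of $|b|$ over $y<y_0$ is $O^*(D)$. Hence, for an interval $A\subset[-r,r]$ with $j=n|A|$, we have $\mu^*(A)\ge-O^*(D)$ and
$$nP_n(A)-\mu^*(A)\ge C^{-1}j\min\{1,\sqrt{j/J}\}-O^*(D+\sqrt j)\ge-O^*(D).$$

Scan the sample points $z\in[-r,r]$ from left to right. Select $z$ when the number already selected is less than $\mu^*([-r,z])$. The number selected in $[-r,x]$ is then $\mu^*([-r,x])+O^*(D)$. For the upper bound, apply the first inequality from the last selected point to $x$. For the lower bound, apply the second from the last rejected point to $x$. In either case start from $-r$ if there is no such point.

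Add all sample points in $E$. The resulting set has $m/2+O^*(D)$ elements, of which order $m$ lie in $[-r,r]$. Adding or deleting $O^*(D)$ points of $[-r,r]$ gives exactly $k$. The counting measure of this set differs from $\mu^*$ by $O^*(D)$ on every interval.

Apply (3) to the difference. Radii $s\ge n^{-3}/2$ contribute $O^*(D)$. By (R2), smaller radii contribute the distance term in (c), up to $O(1)$. $\square$

When $J<16$, set $V=0$. Then (b) still holds, since all its terms are $O^*(1)$.

**Lemma 2** *Every admissible $q$ satisfies*
$$\log(1+\|q\|_\infty)\le2\max V+O^*(D),\qquad q(Z_i)\le V(Z_i)+O^*(D).$$

**Proof** Suppose first that $J\ge16$, and let $\bar q=1+\max q\ge1$. The polynomial $\bar q-q$ is positive, and its values on the sample sum to at most $n\bar q$. By (R2), the polynomials in its Lukács representation satisfy $R_j(Z_i)^2\le n^4\bar q$.

Interpolate them at the $d+1$ points of Lemma 1(c). The Lagrange polynomial $\omega(x)/\{(x-z)\omega'(z)\}$ has modulus at most $\exp\{V(x)-V(z)+O^*(D)\}$. Since $V\ge-O^*(D)$,
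$$1+|q(x)|\le\bar q\exp\{2V(x)+O^*(D)\}.\tag{8}$$
Markov's inequality near the maximum of $q$, together with $\int e^qdP=1$, gives
$$\bar q\le\log(1+\|q\|_\infty)+O(\ell)\le\log\bar q+O^*(J).$$
So $\log\bar q=O(\ell)$, which proves the first claim.

Let $A_i=[Z_i-n^{-3},Z_i+n^{-3}]$. On $A_i$, Markov's inequality gives $|q''|\le N_i:=n^6m^4(1+\sup_{A_i}|q|)$. On one side of $Z_i$ we therefore have $q\ge q(Z_i)-1/2$ over a length $N_i^{-1/2}$. Since $\int e^qdP=1$,
$$q(Z_i)\le\tfrac12\log\big(1+\sup_{A_i}|q|\big)+O(\ell).\tag{9}$$
Now (8) and Lemma 1(a) give the second claim.

If $J<16$, apply what has been proved with degree $\lceil4\sqrt n\rceil$. Both bounds are then $O^*(1)$. $\square$

**Lemma 3** *There is $q_E\in\Pi_m$ with $|q_E|\le n^{-3}$ off $E$, $\int e^{q_E}dP=O(1)$, and*
$$W(q_E)\ge\sum_iV(Z_i)-O^*(\bar J^{5/4}).$$

**Proof** If $J<16$, take $q_E=0$. Otherwise let $D_1=\ell^CD$ with $C$ large. Use Lemma 1(c) with $k=d$, and put $Q=e^{-D_1}\omega$. Then
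$$e^{V-2D_1}\min\{1,n^3\operatorname{dist}(\cdot,\mathcal Z)\}\le|Q|\le e^{V-D_1/2}.$$
Let $R\in\Pi_m$ be the $(\rho,\lceil10\ell\rceil)$-smoothing of $(V-4D_1)_+$, with $\rho\asymp\ell/m$. Moving $\alpha$ by at most $\rho$ from a point with $\cos\alpha\in E$ moves $\cos\alpha$ by at most $\rho(c+\rho)=O^*(1/n)$. By Lemma 1(a),
$$(V-5D_1)_+\le R\le(V-3D_1)_++n^{-3}.$$

Take $q_E=R-Q^2$. Then $|q_E|\le n^{-3}$ off $E$, and $q_E(Z_i)\ge V(Z_i)-5D_1$ at each of the $O^*(J)$ sample points in $E$. Moreover,
$$e^{q_E}\le2+\frac{2e^{V-3D_1}}{1+Q^2}.$$
At distance at least $n^{-3}$ from $\mathcal Z$ the fraction is at most one, because $1+Q^2\ge2|Q|$. Within $n^{-3}$ of $z\in\mathcal Z$ it is at most $2s/\{1+s^2n^6(x-z)^2\}$, where $s=e^{V(z)-5D_1/2}$. This has integral $O(n^{-3})$. Hence $n\int_Ee^{q_E}dP=O(J)$, and the lemma follows. $\square$

### A.3 The interior

Let $L=\ell^{C_1}$, with $C_1$ large relative to the constants above. Put
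$$\Theta=L\sqrt{\bar J/n},\qquad m_*=\sqrt{n\bar J}\ge m,\qquad B=\{\vartheta\ge\Theta/2\}.$$
The sets $B$ and $E$ are disjoint. Let $\chi$ equal zero for $\vartheta\le\Theta/4$, equal one on $B$, and be linear in $\vartheta$ in between. If $\Theta>1/10$, take $\chi=0$ instead; in that case $n=O^*(\bar J)$. Define
$$H_k=\frac1n\sum_{j=0}^ke_j\int\chi e_j\,d\Delta,\qquad h=H_m,\qquad S=n\|h\|^2,\qquad T=n\int_Bh^3dP,$$
with $H_k=0$ for $k<0$. We need one further condition.

**(R3)** $|H_k(x)-H_j(x)|\le\ell^2\sqrt{(k-j)/(n\vartheta(x))}$ for all $x$ and all $j<k\le2m_*$.

**Proposition 1** *Under (R1)–(R3),*
$$\lambda=S-T/3+M+n\int\varphi_c\,d\Delta+O^*(\bar J^{5/4}).$$

**Proof** If $\Theta>1/10$, this follows at once from Lemmas 1–3, and we set $\psi=0$. Assume from now on that $\Theta\le1/10$.

*A polynomial partition of unity.* Let $N=\lceil\bar J\sqrt L\rceil$, and let $\theta_j=2^j\Theta$, $0\le j\le k$, be those values not exceeding one. Let $\sigma_j$ be the $(\theta_j/4,N)$-smoothing of $1\{\vartheta\ge\theta_j\}$, and set $\sigma_{k+1}=0$. Define
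$$\psi_j=\frac{\sigma_j-\sigma_{j+1}+e^{-N}}{1+(k+1)e^{-N}},\qquad\psi=\sum_j\psi_j .$$
Each $\psi_j$ is nonnegative, has degree at most an integer $d_j\asymp N/\theta_j$ with $d_j\le m_*$, and is at most $2e^{-N}$ outside $\{\theta_j/2\le\vartheta\le4\theta_j\}$. Also $\psi\le1$, and $1-\psi\le e^{-N}$ where $\vartheta\ge2\Theta$.

By Lemma 2, $e^{-N}(1+\|q\|_\infty)$ is smaller than every fixed power of $1/n$, uniformly over admissible $q$. The $H_k$ are bounded by a power of $n$. Terms carrying a factor $e^{-N}$ are therefore negligible below.

By (R3), $|H_i|\le1/2$ on $B$ for $i\le 2m_*$. Under $P$ the density of $\vartheta$ is $\sin\vartheta\le\vartheta$, so (R3) also gives
$$\int_{\vartheta<2\Theta}h^2dP+\int_BH_i^4dP+\int\psi_j(H_{m\pm d_j}-h)^2dP=O^*(\bar J/n).\tag{10}$$

*Upper bound.* Let $q$ be admissible. Since $\psi_jq\in\Pi_{m+d_j}$, up to a negligible term
$$\sum_i(\psi_jq)(Z_i)=n\int_B\psi_j\,q\,(1+H_{m+d_j})\,dP.$$
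For $|u|\le1/2$ we have $(1+u)q\le e^q-1+\Phi(u)$, where
$$\Phi(u)=(1+u)\log(1+u)-u=u^2/2-u^3/6+O(u^4).$$
Also $n\int_B\psi(e^q-1)\,dP\le n(1-\int_B\psi\,dP)=O^*(\bar J)$.

The polynomial $\psi_jH_{m-d_j}$ lies in $\Pi_m$, and so is orthogonal to $H_{m+d_j}-h$. Therefore (10) gives
$$\int\psi_jh(H_{m+d_j}-h)\,dP=\int\psi_j(h-H_{m-d_j})(H_{m+d_j}-h)\,dP=O^*(\bar J/n).$$
This allows $H_{m+d_j}$ to be replaced by $h$ in the quadratic term. The same replacement in the cubic term is justified by (10) and $|u^3-w^3|\lesssim(u-w)^2+u^4+w^4$. Summing over the $O(\ell)$ values of $j$,
$$\sum_i(\psi q)(Z_i)\le S/2-T/6+O^*(\bar J).\tag{11}$$
Only $O^*(\bar J)$ sample points have $\vartheta<2\Theta$. Hence Lemma 2 gives
$$\sum_i\{(1-\psi)q\}(Z_i)\le\sum_iV(Z_i)+O^*(\bar J^{5/4}).$$

*Lower bound.* Put $q_B=\sum_j\psi_jH_{m-d_j}\in\Pi_m$. It is bounded by $1/2$ on $B$ and negligible off $B$. Convexity and (10) give $\|q_B-h\|^2+\int q_B^4dP=O^*(\bar J/n)$. Hence
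$$W(q_B)=n\int\{q_Bh-(e^{q_B}-1-q_B)\}\,dP+o(1)=S/2-T/6+O^*(\bar J).$$
By Lemma 3, $n\int(e^{q_E}-1)(e^{q_B}-1)\,dP=o(1)$. Therefore
$$W(q_E+q_B)\ge S/2-T/6+\sum_iV(Z_i)-O^*(\bar J^{5/4}).\tag{12}$$
The two bounds match, and Lemma 1(b) completes the proof. $\square$

### A.4 Random samples and estimated parameters

**Lemma 4** *Let the $Z_i$ be independent with law $P$. For any fixed $A,\epsilon>0$, with probability $1-O(n^{-A})$, condition (R3) holds with $\ell^2/2$ in place of $\ell^2$, and $|T|\le n^\epsilon\bar J$.*

**Proof** Assume $\chi\neq0$. By (1), and because $m_*/\Theta\le n$, the difference $H_k(x)-H_j(x)$ is an average of centred variables with variance $O((k-j)/\vartheta(x))$ and bound $O(\sqrt{n(k-j)/\vartheta(x)})$. Bernstein's inequality on a grid of polynomial size gives the first claim.

Write $h=n^{-1}\sum_ik_i$, where $k_i$ is $\chi(Z_i)K(\cdot,Z_i)$ minus its mean. By (1),
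$$\|k_i\|^2+\sup_B|k_i|=O(n),\qquad \mathbb E\|k_i\|^4=O(m^2\ell).$$
Since $|K(x,z)|\le\{K(x,x)+K(z,z)\}/2$ and $\|K(x,\cdot)\|^2=K(x,x)$,
$$|\mathbb ET|=n^{-1}\Big|\mathbb E\int_Bk_1^3\,dP\Big|\lesssim n^{-1}\int_{\vartheta\ge\Theta/4}K(x,x)^2dP=O(J\ell).$$

Put $h_i=h-k_i/n$, which is independent of $Z_i$, and
$$T_i=T-n\int_Bh_i^3dP=\int_B\big(3h_i^2k_i+3n^{-1}h_ik_i^2+n^{-2}k_i^3\big)\,dP .$$
The Bernstein bound also shows that, in every fixed $L^p$ norm, $\int_Bh_i^4dP=O^*(J/n)$ and $\sup_B|h_i|=O^*(1)$.

Let $\mathbb E_i$ denote integration over $Z_i$ alone. By Bessel's inequality, the first term of $T_i$ has $\mathbb E_i$-mean square at most $9\int_Bh_i^4dP$. By Cauchy–Schwarz it is $O((n\int_Bh_i^4dP)^{1/2})$. The other two terms are $O((1+\sup_B|h_i|)\|k_i\|^2/n)$. Thus $\mathbb E_iT_i^2=O^*(J/n)$ and $T_i=O^*(\bar J^{1/2})$ in every fixed $L^p$.

The Doob martingale differences of $T$ are $\mathbb E[T_i-\mathbb E_iT_i\mid Z_1,\dots,Z_i]$. Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12) and Jensen's inequality give, for $p\ge2$,
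$$\|T-\mathbb ET\|_{L^p}\lesssim\Big(\sum_i\|\mathbb E_iT_i^2\|_{L^{p/2}}\Big)^{1/2}+\Big(\sum_i\|T_i\|_{L^p}^p\Big)^{1/p}=O^*(n^{1/p}\bar J^{1/2}).$$
Taking $p$ large proves the second claim. $\square$

Now assume $H_0$ and Assumption 1. Since $\hat t=\sqrt n(\hat\beta_n-\beta_0)$ is tight, it suffices to work uniformly over $\beta=\beta_0+t/\sqrt n$ with $|t|\le t_0$, for each fixed $t_0$.

On $\{1-|z|\ge n^{-2}\}$, let $\Psi_t$ send $2F(y;\beta_0)-1$ to $2F(y;\beta)-1$. Extend it linearly so that it fixes $\pm1$. With probability tending to one, $2\hat X_i-1=\Psi_{\hat t}(\bar Z_i)$ for all $i$.

Integrating the score bound over the nearer tail gives
$$|\partial F/\partial\beta|\lesssim F(1-F)(1-\log\{F(1-F)\})^a.$$
So $\Psi_t$ is Lipschitz in $t$, and on the stated range $\log\{F/(1-F)\}$ moves by only $O^*(n^{-1/2})$ between $\beta_0$ and $\beta$. On that range $\Psi_t'=f(y;\beta)/f(y;\beta_0)$. Let $u_t$ be the $P$-density of $\Psi_t(\bar Z_1)$, and put $w(z)=1-\log(1-|z|)$. The score bound now gives
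$$\Psi_t'=1+O^*(n^{-1/2}),\qquad|u_t-1|\lesssim n^{-1/2}\min\{w,\ell\}^a.\tag{13}$$
Define $v_0$ by $v_0(\bar Z_1)=v(Y_1;\beta_0)$. Continuity of the score and dominated convergence give
$$\sup_{|t|\le t_0}\|\sqrt n(u_t-1)+t'v_0\|\to0.\tag{14}$$
A subscript $t$ will indicate a quantity computed from the sample $\Psi_t(\bar Z_i)$.

**Lemma 5** *Fix $\epsilon>0$. With probability tending to one, the following hold simultaneously for $|t|\le t_0$. The sample $\Psi_t(\bar Z_i)$ satisfies (R1)–(R3), $T_t=O(n^\epsilon\bar J)$, and*
$$S_t-S_0=O^*(m^{1/4}+\bar J^{1/2}),\tag{15}$$
$$n\int\varphi_c\,d\Delta_t=n\int\varphi_c\,d\Delta_0+n^2\int\varphi_c(u_t-1)\,dP+O^*(\bar J^{5/4}).\tag{16}$$

**Proof** At $t=0$, (R1) follows from Bernstein's inequality on a grid of mesh $1/n$. A union bound gives (R2) with $2n^{-3}$ in place of $n^{-3}$. Both conditions pass to all $t$ by (13).

Also by (13), $(\int u_t^2dP)^n=O(1)$. By Cauchy–Schwarz, the exceptional event of Lemma 4 therefore has probability $O(n^{-A/2})$ for each $t$. The quantities $H_k$, $S$ and $T$ are Lipschitz in $t$, with constants polynomial in $n$. A union bound over a sufficiently fine net of polynomial size proves (R3) and the bound on $T_t$. For the same reason, it suffices to prove (15) for fixed $t$ with failure probability $O(n^{-A})$.

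*Proof of (16).* For $x\in E$ we have $\Psi_t^{-1}(x)-x=O^*(\delta n^{-1/2})$. The total variation of $n\varphi_c$ is $O(J)$. Integration by parts and (R1) give
$$n\int(\varphi_c\circ\Psi_t-\varphi_c)\,d\Delta_0=O^*(J+J^{3/2}n^{-1/4})=O^*(\bar J^{5/4}).$$

*Proof of (15).* Assume $\chi\ne0$. Put $\mathcal K(x,y)=\chi(x)\chi(y)K(x,y)$. This kernel has operator norm at most one, and
$$\|\mathcal K\|_\infty+\sup_x\|\mathcal K(x,\cdot)\|^2=O(n).\tag{17}$$
Let $R(x,y)=\mathcal K(\Psi_tx,\Psi_ty)-\mathcal K(x,y)$, and let $f_t$ be the image of $u_t-1$ under the operator $\mathcal K$. Then
$$S_t-S_0=\frac1n\sum_{i,j}\bar R(\bar Z_i,\bar Z_j)+2\int f_t\circ\Psi_t\,d\Delta_0+O(1),$$
where a bar on a kernel denotes centring in both arguments.

Since $\|f_t\|=O(n^{-1/2})$ and $\|f_t\|_\infty=O(1)$, the second term is $O^*(1)$ by Bernstein's inequality. The variables $\bar R(\bar Z_i,\bar Z_i)$ have mean $O^*(1+m/\sqrt n)$, variance $O(m^2\ell)$ and bound $O(n)$. Their average is thus $O^*(\bar J^{1/2})$.

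For the terms with $i\ne j$ we use Giné et al. (2000, Corollary 3.4), together with decoupling. It implies that, for a bounded symmetric centred kernel and $s\ge1$, with probability at least $1-Ce^{-s}$,
$$\Big|\sum_{i\ne j}\bar R(\bar Z_i,\bar Z_j)\Big|\le Cs^2\Big(n\|\bar R\|+\sqrt n\sup_x\|\bar R(x,\cdot)\|+\|\bar R\|_\infty\Big).$$
In view of (17), it remains to show that $\|R\|^2=O^*(\sqrt m+\bar J)$.

Let $\eta=\max\{\Theta,m^{-1/2}\}$. By (1) and (13), the region where either argument has $\vartheta\le\eta$ contributes $O(m\eta)=O^*(\sqrt m+\bar J)$. Elsewhere all the cutoffs equal one, and summing (2) gives
$$\sqrt{\sin\alpha\sin\alpha'}\,K(\cos\alpha,\cos\alpha')=\mathcal D(\alpha-\alpha')+O\Big(\frac\ell{\sin\alpha}+\frac\ell{\sin\alpha'}\Big),\qquad\mathcal D(u)=\frac{\sin\{(m+1)u\}}{\pi\sin(u/2)}.$$
The remainder contributes $O(\ell^2/\eta)=O^*(\sqrt m)$.

By (13), $\Psi_t$ multiplies $\sin\alpha$ and $\alpha-\alpha'$ by factors $1+O(\epsilon_n)$, where $\epsilon_n=O^*(n^{-1/2})$. It therefore changes $\mathcal D(u)$ by $O(\min\{m\epsilon_n,1/|u|\})$. Since $\int\mathcal D^2=O(m)$, the main term contributes $O(m\epsilon_n)=O^*(\sqrt J)$. $\square$

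### A.5 Proof of Theorem 1

Work on the event of Lemma 5, and let $\hat q$ be the admissible maximizer of $W$. Here $J$ is at least a positive power of $n$, and $U(1)=n\int_0^c\operatorname{artanh}s\,ds\sim J/8$. Lemmas 1 and 2 give $\log\|\hat q\|_\infty\le(1+o(1))J/4$.

Choose $D_1=O^*(D)$ so that $\hat q(Z_i)\le V(Z_i)+D_1$ for all $i$. By (11) and (12), which also hold when $\chi=\psi=0$,
$$\sum_i\{1-\psi(Z_i)\}\{V(Z_i)+D_1-\hat q(Z_i)\}=O^*(J^{5/4}).$$
Every summand is nonnegative. By (R1), the number of sample points with $1-|Z_i|\le J^{3/4}/n$ is of order $J^{3/4}$. One of them therefore satisfies
$$\hat q(Z_i)\ge V(Z_i)-O^*(\sqrt J)\ge U(1)-O^*(J^{3/4}).$$
By (9), $\log\|\hat q\|_\infty\sim J/4$.

Finally, $\int\hat q_+dP\le\int e^{\hat q}dP=1$, so $-\int\hat q\,dP=\int|\hat q|\,dP+O(1)$. Since $|K|\le(m+1)^2$, the last integral lies between $\|\hat q\|_\infty/(m+1)^2$ and $\|\hat q\|_\infty$. $\square$

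### A.6 Proof of Theorem 2

*An expansion under $H_0$.* We first show that
$$\hat\lambda_m=S_0+M+n\int\varphi_c\,d\Delta_0+n^2\int\varphi_c(u_{\hat t}-1)\,dP+o_p(\sqrt m+J^{3/2}).\tag{18}$$
For $m\ge n^{1/20}$, apply Proposition 1 and Lemma 5 with $\epsilon=1/300$. The errors are small enough, because
$$\bar J^{5/4}+m^{1/4}\lesssim m^{-1/12}(\sqrt m+J^{3/2}).$$

For $m<n^{1/20}$, define $h$, $S$ and $\mathcal K$ with $\chi=1$, and read $\Theta$ as zero. Then (17) still holds. Integration by parts, (R1) and Markov's inequality give
$$\int(e_k\circ\Psi_t-e_k)\,d\Delta_0=O^*(m^{5/2}n^{1/4}),\qquad k\le m.$$
With (14), this gives $\sqrt n\,h_t=\sqrt n\,h_0-t'Kv_0+o_p(1)$ in $L^2(P)$, uniformly in $t$. Now $\sqrt n\|h_0\|=O_p(\sqrt m)$ and $\sqrt n\int h_0\,Kv_0\,dP=O_p(1)$. Hence $S_{\hat t}=S_0+o_p(\sqrt m)$.

For $h=h_{\hat t}$ we have $\|h\|_\infty\le(m+1)\|h\|=O_p(m^{3/2}/\sqrt n)$. The bounds $W(h)\le\lambda/2\le n\int\Phi(h)\,dP$ then give $\hat\lambda_m=S_{\hat t}+o_p(1)$. The three other explicit terms of (18) are $o_p(1)$ in this range, so (18) holds here too.

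*Part (i).* By (13), the fourth term in (18) is
$$O_p\Big(\sqrt n\,J\int_Ew^a\,dP\Big)=O_p\big(J^{3/2}c\log^a(1/c)\big)=o_p(J^{3/2}).$$

Write $\sqrt{1-x^2}=cs$ on $E$. As $c\to0$, we have $c^{-2}\varphi_c(x)\to-2s^2\operatorname{arccosh}(1/s)$ uniformly in $s\in[0,1]$. Under $P$, the variable $s$ has density $c^2s\{1+o(1)\}$ on this range. Thus the third term in (18) has variance
$$\sigma^2=n^3\operatorname{Var}\varphi_c(\bar Z_1)\sim4n^3c^6\int_0^1s^5\operatorname{arccosh}^2(1/s)\,ds=\frac{J^3}{48}\int_0^\infty u\operatorname{sech}^6u\,du .$$
The integrals $I_k=\int_0^\infty u\operatorname{sech}^ku\,du$ satisfy $I_2=\log2$ and $k(k+1)I_{k+2}=k^2I_k-1$. Hence $I_6=(32\log2-11)/60$ and $\sigma^2\sim\tau J^3$. Put $s_n^2=2m+\sigma^2$.

Next, $S_0=n^{-1}\sum_{i,j}\bar{\mathcal K}(\bar Z_i,\bar Z_j)$. By (1), its diagonal part has mean $m+O(1+m\Theta)$ and variance $O(J\ell)$, so it equals $m+o_p(s_n)$. Also $\|\bar{\mathcal K}\|^2=m+O(\sqrt m+m\Theta)$. Consequently
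$$\hat\lambda_m-m-M=\sum_{i=1}^n(a_i+b_i)+o_p(s_n),$$
where
$$a_i=\frac2n\sum_{j<i}\bar{\mathcal K}(\bar Z_i,\bar Z_j),\qquad b_i=n\{\varphi_c(\bar Z_i)-\mathbb E\varphi_c(\bar Z_1)\}.$$

These are martingale differences, which we treat as in Hall (1984). Let $\mathcal K_2$ be the kernel of the square of the operator $\bar{\mathcal K}$. The operator norm bound and (17) give
$$\|\mathcal K_2\|^2+n^{-1}\mathbb E\mathcal K_2(\bar Z_1,\bar Z_1)^2+n^{-2}\mathbb E\bar{\mathcal K}(\bar Z_1,\bar Z_2)^4=O(m).$$
It follows that $\sum_i\mathbb Ea_i^4=O(m)$. The sum of the conditional variances of the $a_i$ is
$$4n^{-2}\sum_{j,k}(n-\max\{j,k\})\,\mathcal K_2(\bar Z_j,\bar Z_k),$$
which has mean $2m+o(s_n^2)$ and variance $O(m)$.

The sum of the conditional covariances of $a_i$ and $b_i$ is a centred linear statistic. Its variance is $O(\sigma^2)$, again by the operator norm bound. Lastly, $\sum_i\mathbb Eb_i^4=O(J^2\sigma^2)=o(s_n^4)$.

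The total conditional variance is therefore $s_n^2\{1+o_p(1)\}$, and the sum of fourth moments is $o(s_n^4)$. These two conditions imply a standard normal limit for $s_n^{-1}\sum_i(a_i+b_i)$ (Hall and Heyde 1980, Corollary 3.1). This proves (i).

*Part (ii).* The variable $X=F(Y_1;\beta_*)$ is not uniform, so some polynomial $q$ has $\mathbb Eq(X)>\int_0^1q$. For small $s>0$,
$$s\,\mathbb Eq(X)-\log\int_0^1e^{sq}>0.$$
By Pólya's theorem, $\sup_y|F(y;\hat\beta_n)-F(y;\beta_*)|\to_p0$. The law of large numbers then gives $\hat\lambda_m\ge\epsilon n$ with probability tending to one, for some $\epsilon>0$. When $m=o(n^{3/4})$, both the centring and the scale of $\tilde\Lambda_m$ are $o(n)$. This proves (ii).

*Part (iii).* Here $J\asymp n$ and $\chi=0$, so $S_0=0$. Divide (18) by $n^{3/2}$, and use (14) together with the uniform convergence $\varphi_c\to\varphi_\gamma$. $\square$

## References

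Barron AR, Sheu C-H (1991) Approximation of density functions by sequences of exponential families. Ann Stat 19:1347–1369

Chardon H, Pathak R, Zhivotovskiy N (2026) Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507

Claeskens G, Hjort NL (2004) Goodness of fit via nonparametric likelihood ratios. Scand J Stat 31:487–513

Coppersmith D, Rivlin TJ (1992) The growth of polynomials bounded at equally spaced points. SIAM J Math Anal 23:970–983

Crain BR (1974) Estimation of distributions using orthogonal expansions. Ann Stat 2:454–463

Giné E, Latała R, Zinn J (2000) Exponential and moment inequalities for U-statistics. In: High dimensional probability II. Birkhäuser, Boston, pp 13–38

Hall P (1984) Central limit theorem for integrated square error of multivariate nonparametric density estimators. J Multivar Anal 14:1–16

Hall P, Heyde CC (1980) Martingale limit theory and its application. Academic Press, New York

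Kuijlaars ABJ (2023) Extremal polynomials on the n-grid. arXiv:2301.01591

Kuijlaars ABJ, Rakhmanov EA (1998) Zero distributions for discrete orthogonal polynomials. J Comput Appl Math 99:255–274

Marsh P (2007) Goodness of fit tests via exponential series density estimation. Comput Stat Data Anal 51:2428–2441

Marsh P (2019) Nonparametric series density estimation and testing. Stat Methods Appl 28:77–99 (published online 2018)

Naumov A, Samsonov S, Spokoiny V, Ulyanov V (2026) Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722

Portnoy S (1988) Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. Ann Stat 16:356–366

Rakhmanov EA (1996) Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. Sb Math 187:1213–1228

Rakhmanov EA (2007) Bounds for polynomials with a unit discrete norm. Ann Math 165:55–88

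Saff EB, Totik V (1997) Logarithmic potentials with external fields. Springer, Berlin

Shen X, Xu L (2026) An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418

Szegő G (1975) Orthogonal polynomials, 4th edn. American Mathematical Society, Providence

Xu Z, Zhang X (2024) Stability of least squares approximation under random sampling. arXiv:2407.10221
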